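# How Many Examples Does a Pure and Balanced Split Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska, Agarwal and Langford grow multi class trees by maximizing, at each node, an objective $\Omega\in[0,1]$ that rewards pure and balanced splits. We ask how many examples a node needs for this task when there are $k$ labels and $2^d$ hypotheses. We determine the minimax regret up to universal constants for all $k$, $d$ and sample sizes. In general $\Theta((d+k/\ln(e+k/d))/\epsilon^2)$ examples are necessary and sufficient for small regret $\epsilon$. If the label frequencies are known and $k\gg d$, the number drops polynomially, to $k(d/k)^{\Theta(\epsilon)}$. We also find exact limits when examples are much fewer than labels. With known frequencies, slightly more than $\sqrt{kd}$ examples yield a split whose value is asymptotically at least the square of the optimum, and this guarantee cannot be improved before $k^{3/4}d^{1/4}$ examples. With unknown frequencies and $o(k/\ln(k/d))$ examples, every rule can be forced to return an almost worthless split although an almost perfect one exists.

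## 1 Introduction

This paper concerns the amount of data needed at one node of a tree when the number of labels $k$ is very large. Choromanska et al. (2013) write their splitting objective in two ways, first with counts of examples and then with probabilities. Their boosting statement is about the second form, while a learner observes the first. For large $k$ the two can be unrelated: if no label has been seen twice, every split is pure on the sample. Must a node see most of the labels before it can split them well?

Later analyses of these trees (Choromanska and Langford, 2015; Choromanska et al., 2016) work with exact probabilities. Daumé et al. (2017) point out that such boosting analyses leave out the finite sample regime.

The closest statistical work is on estimating a single functional of a distribution. Valiant and Valiant (2011) showed that $L_1$ distance on $k$ symbols can be estimated from order $k/\ln k$ samples. Jiao et al. (2018) found the minimax error $\sqrt{k/(n\ln n)}$ for $n$ between $k/\ln k$ and a power of $k$. In their problem, knowing one of the two distributions does not improve the worst case rate. Hao and Orlitsky (2019) constructed sharply concentrated estimators of such functionals when $\ln n\asymp\ln k$. Tian et al. (2017) and Vinayak et al. (2019) estimate a population of coin biases from a fixed number of tosses per coin. Hernández (2026) uses moments to delimit what can be learned about the mutual information between a binary variable and a sparse categorical one. These results do not give the cost of choosing among many hypotheses on the same labels.

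We borrow the general method of this literature, which pairs smooth approximation with indistinguishable priors (Lepski et al., 1999; Wu and Yang, 2016). Cai and Low (2011) found Bernstein's constant in an exact minimax risk. Collision thresholds of the form $k^{1-1/m}$ appear in Raskhodnikova et al. (2009), and complex analytic lower bounds in Polyanskiy and Wu (2019).

For $n$ examples and $2^d$ hypotheses, put

$$L=\ln(e+k/d),\qquad z=\sqrt{kL/n}.$$

We obtain the following worst case regrets, each capped at 1 and tight up to universal constants, with no restriction on $n,k,d$.

| Rule | Regret |
|---|---|
| Maximizer of the empirical objective | $\sqrt{d/n}+\sqrt{k/n}$ |
| Best rule | $\sqrt{d/n}+z/L$ |
| Best rule given the label frequencies | $\sqrt{d/n}+\ln(1+z)/L$ |

The last row applies, for example, at the root of a problem whose classes are equally likely. Section 5 sharpens the last two rows to exact limits. As an illustration, let $d\to\infty$ with $d=k^{o(1)}$, and suppose some split has value at least $0.99$. Given the frequencies, $k^{0.51}$ examples suffice to find a split of value $0.98$. Without them, $o(k/\ln k)$ examples cannot guarantee value $0.01$.

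## 2 Splitting criterion on a sample

### 2.1 Formulation of the problem

Examples $(x,y)$ are drawn independently from a distribution $\mathcal P$, with $y\in\{1,\dots,k\}$ and $k\ge2$. A hypothesis $h$ sends $x$ right if $h(x)=1$ and left if $h(x)=0$. Write

$$\pi_i=\Pr(y=i),\qquad P_i=\Pr(h(x)=1\mid y=i),\qquad p=\Pr(h(x)=1).$$

The objective is

$$\Omega(h)=2\sum_{i=1}^k\pi_i|P_i-p|.$$

A *rule* knows a class $\mathcal H$ of size at most $2^d$, where $d\ge1$ is an integer. It receives $n$ examples and returns $\hat h\in\mathcal H$, possibly at random. Let $\Omega^*=\max_{h\in\mathcal H}\Omega(h)$.

**Definition 1.** *The minimax regret is*

$$R(n,k,d)=\sup_{\mathcal H}\ \inf_{\hat h}\ \sup_{\mathcal P}\ \big(\Omega^*-\mathbb E\,\Omega(\hat h)\big).$$

*We write $R_{\rm kn}(n,k,d)$ for the same quantity when the rule is also given $\pi_1,\dots,\pi_k$.*

Both quantities are nonincreasing in $n$, and $R_{\rm kn}\le R\le1$. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

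**Lemma 1.** *$R_{\rm kn}\ge c\min\{1,\sqrt{d/n}\}$, even for uniform labels.*

*Proof.* Let $\chi$ equal $1$ on $\lfloor k/2\rfloor$ labels, $-1$ on another $\lfloor k/2\rfloor$, and $0$ on any remaining label. Let $x=(j,s)$. Independently of $y$, the index $j$ is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,d\}$. The sign $s$ has conditional mean $\chi(y)$ if $j=0$, and $\eta\sigma_j^*\chi(y)$ otherwise. Here $\sigma^*$ is uniform on $\{\pm1\}^d$ and $0<\eta\le1/2$.

For $\sigma\in\{\pm1\}^d$, let $h_\sigma(x)=1$ when $\sigma_js=1$, with $\sigma_0=1$. Then

$$\Omega(h_\sigma)=\mathbb E|\chi(y)|\Big(\frac12+\frac{\eta}{2d}\sum_{j=1}^d\sigma_j\sigma_j^*\Big).$$

Flipping $\sigma_j^*$ changes the law of the sample by Kullback–Leibler divergence at most $Cn\eta^2/d$. Take $\eta=c\min\{1,\sqrt{d/n}\}$. By Pinsker's inequality, any rule gets each coordinate wrong with probability at least $1/4$. Each wrong coordinate costs at least $2\eta/(3d)$. $\square$

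### 2.2 The empirical maximizer

Let $\hat\Omega$ be the objective evaluated on the empirical distribution. The count form of the objective in Choromanska et al. (2013) equals $n\hat\Omega$.

**Lemma 2.** *The worst case regret of a maximizer of $\hat\Omega$ is of order $\min\{1,\sqrt{(k+d)/n}\}$.*

*Proof.* The value $\Omega(h)$ is the $\ell_1$ distance between the law of $(h(x),y)$ and the product of its marginals. It is therefore 3-Lipschitz in that law. The empirical law has expected $\ell_1$ error at most $\sqrt{2k/n}$, and replacing one example changes this error by at most $2/n$. McDiarmid's inequality and a union bound over $\mathcal H$ give the upper bound.

By Lemma 1, it remains to prove a lower bound $c\delta$, where $\delta=\min\{1,\sqrt{k/n}\}$, when $\min\{n,k\}$ exceeds a large constant. Take uniform labels and two hypotheses.

The first hypothesis $h_0$ is a fair coin independent of the label, so $\Omega(h_0)=0$. Let $D_i$ be the number of examples of label $i$ that it sends right minus the number it sends left. With $\lambda=n/k$ we have $\mathbb ED_i^2=\lambda$ and $\mathbb ED_i^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|D_i|\ge\lambda/\sqrt{1+3\lambda}\ge\lambda\delta/2$. Moreover

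$$n\hat\Omega(h_0)\ge\sum_i|D_i|-\Big|\sum_iD_i\Big|.$$

Thus $\hat\Omega(h_0)$ has mean at least $\delta/2-n^{-1/2}$. By bounded differences its variance is at most $C/n$. Since $\delta\sqrt n$ is large, it exceeds $\delta/4$ with probability at least $3/4$.

The second hypothesis $h_1$ has $P_i=\delta/64$ on $\lfloor k/2\rfloor$ labels and $P_i=0$ elsewhere. Then $\Omega(h_1)\ge\delta/72$. Its empirical objective is at most four times the fraction of examples it sends right, and so has mean at most $\delta/32$. By Markov's inequality the empirical maximizer chooses $h_0$ with probability at least $1/2$. $\square$

## 3 Label scores

We now replace the contribution of each label to $\hat\Omega$ by a less biased one. A *score* is a function $g(N,M)$ of two nonnegative integers, the numbers of examples of a label sent right and left. It is *$B$-Lipschitz* if changing one argument by one changes its value by at most $B$. Let $\bar g(a,b)$ be its mean when $N$ and $M$ are independent Poisson variables with means $a$ and $b$. Put $\lambda_i=n\pi_i$.

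**Lemma 3.** *Let $B\ge1$. Suppose the rule knows $B$-Lipschitz scores $g_{i,t}$ such that*

$$\big|\bar g_{i,t}(\lambda_iP,\lambda_i(1-P))-\lambda_i|P-t|\big|\le\epsilon_i\qquad\text{for all }P,t\in[0,1].$$

*Then $2n$ examples suffice for regret at most $C\big(n^{-1}\sum_i\epsilon_i+B\sqrt{d/n}\big)$.*

*Proof.* Let $t_h$ be the fraction of the first $n$ examples that $h$ sends right. Compute the counts $N_i(h),M_i(h)$ on the other $n$ examples, and return a maximizer of

$$F(h)=\frac2n\sum_i g_{i,t_h}(N_i(h),M_i(h)).$$

Condition on the first half. If the second half had size $\mathrm{Poi}(n)$, the mean of $F(h)$ would be within $\frac2n\sum_i\epsilon_i+2|t_h-p(h)|$ of $\Omega(h)$. Adding or removing one example changes $F(h)$ by at most $2B/n$, and $\mathbb E|\mathrm{Poi}(n)-n|\le\sqrt n$. Using exactly $n$ examples therefore changes the mean by at most $2B/\sqrt n$.

McDiarmid's inequality gives $\mathbb E\max_h|F(h)-\mathbb EF(h)|\le CB\sqrt{d/n}$, conditionally on the first half. Hoeffding's inequality gives $\mathbb E\max_h|t_h-p(h)|\le C\sqrt{d/n}$. Finally, the regret is at most $2\mathbb E\max_h|F(h)-\Omega(h)|$. $\square$

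### 3.1 Unknown frequencies

One score will serve labels of every frequency. We build it by turning the two Poisson counts into Gaussian observations and then deconvolving.

**Lemma 4.** *For $L\ge8$ and $t\in[0,1]$ there is a $Ce^{L/8}$-Lipschitz score $g$ such that, for all $a,b\ge0$,*

$$\big|\bar g(a,b)-|(1-t)a-tb|\big|\le C\Big(\sqrt{\frac{a+b}{L}}+\frac1L\Big).$$

*Proof.* Put $S=\sqrt{L/8}\ge1$. Fix a real radial Schwartz function $\kappa$ on $\mathbb R^2$ with integral one and Fourier transform supported in the unit disc. Define $K$ by

$$\widehat K(\xi)=\widehat\kappa(\xi/S)\,e^{|\xi|^2/2}.$$

The convolution of $K$ with the standard Gaussian density is $\kappa_S(w)=S^2\kappa(Sw)$.

The derivatives of order at most four of $\widehat K$ and $\xi_j\widehat K$ are bounded by $CS^5e^{S^2/2}$ and are supported in the disc of radius $S$. Fourier inversion gives $|K(w)|+|\nabla K(w)|\le CS^7e^{S^2/2}(1+|w|)^{-4}$. Hence

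$$\int(1+|w|)\big(|K(w)|+|\nabla K(w)|\big)\,dw\le A:=Ce^{S^2}.$$

Let $\phi(u)=\frac12|(1-t)u_1^2-tu_2^2|$ and $G=\phi*K$. Since $|\partial_j\phi(u)|\le|u_j|$ almost everywhere, both $|\partial_jG(u)|$ and $|\partial_j^2G(u)|$ are at most $A(1+|u_j|)$. The function $G$ is even in each coordinate, so $\partial_jG$ vanishes at $u_j=0$. Together these facts give $|\partial_jG(u)|\le2A|u_j|$. Thus $G(\sqrt{s_1},\sqrt{s_2})$ is $A$-Lipschitz in each $s_j$.

Using independent chi-square variables, define

$$g(N,M)=\mathbb E\,G\Big(\sqrt{\chi^2_{2N+1}},\sqrt{\chi^2_{2M+1}}\Big).$$

Increasing a count by one adds an independent $\chi_2^2$, which has mean two. So $g$ is $2A$-Lipschitz.

If $N\sim\mathrm{Poi}(a)$, then $\chi^2_{2N+1}$ has the law of $(\sqrt{2a}+Z)^2$ with $Z$ standard normal. This is the usual mixture representation of a noncentral chi-square variable. Since $G$ is even in each coordinate,

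$$\bar g(a,b)=(\phi*\kappa_S)(u),\qquad u=(\sqrt{2a},\sqrt{2b}).$$

Now $\phi(u)=|(1-t)a-tb|$ and $|\phi(u-w)-\phi(u)|\le|u||w|+|w|^2/2$. Integrating against $|\kappa_S|$ bounds the error by $C(|u|/S+S^{-2})$. $\square$

### 3.2 Known frequencies

When a rare label has known frequency, we can wait for the unlikely event that it appears several times and divide by the probability of that event.

**Lemma 5.** *For $0<\lambda\le L$ and $t\in[0,1]$ there is a $Ce^{L/8}$-Lipschitz score $g$ such that, for all $P\in[0,1]$,*

$$\big|\bar g(\lambda P,\lambda(1-P))-\lambda|P-t|\big|\le\frac{C\lambda}{L}\ln\frac{eL}{\lambda}.$$

*Proof.* Let $m=\lfloor L/(48\ln(eL/\lambda))\rfloor$. By Jackson's theorem, some polynomial $q(P)=\sum_{l=0}^mq_lP^l$ is within $C/(m+1)$ of $|P-t|$ on $[0,1]$. Since $q$ is bounded there, its coefficients in the Chebyshev basis $T_j(2P-1)$ are bounded. The monomial coefficients of $T_j(2P-1)$ have absolute sum $T_j(3)\le6^j$. Therefore $\sum_l|q_l|\le C6^m$. Set

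$$g(N,M)=\frac{\lambda}{\Pr(\mathrm{Poi}(\lambda)\ge m)}\sum_{l=0}^mq_l\frac{\binom Nl}{\binom{N+M}{l}}$$

when $N+M\ge m$, and $g=0$ otherwise. Given $N+M$, the count $N$ is binomial with success probability $P$. The mean of $g$ is thus $\lambda q(P)$, which gives the error bound.

Comparison with a Poisson variable of mean $\lambda m/L\le\min\{\lambda,m\}$ shows that $\Pr(\mathrm{Poi}(\lambda)\ge m)\ge(\lambda/(eL))^m$. Consequently

$$|g|\le CL(6eL/\lambda)^m\le CL(eL/\lambda)^{3m}\le CLe^{L/16}\le Ce^{L/8}.\qquad\square$$

## 4 Sample complexity statement

To match these bounds we need priors on the Poisson means $(a,b)$ that are hard to distinguish. We place them on a curve in the plane of square roots. With unknown frequencies the curve is a line. With known frequencies $a+b$ is fixed, so the curve is a circle. This is the source of the two different rates.

**Lemma 6.** *There is a constant $\eta_0>0$ with the following property. Let $L\ge1$ and $\lambda>0$, and put*

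$$\text{(i) }\ \eta=\frac{\sqrt{L/\lambda}}{L}\qquad\text{or}\qquad\text{(ii) }\ \eta=\frac{\operatorname{arsinh}\sqrt{L/\lambda}}{L}.$$

*If $\eta\le\eta_0$, there are distributions $\mu_0,\mu_1$ of $(a,b)\in[0,\infty)^2$ such that*

$$\mathbb E_{\mu_1}|a-b|-\mathbb E_{\mu_0}|a-b|\ge c\lambda\eta,\qquad \mathbb E_{\mu_j}(a-b)^2\le C\lambda^2\eta^2,\qquad \mathbb E_{\mu_j}(a+b)\le C\lambda.$$

*The two resulting mixtures of $\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)$ are within total variation distance $Ce^{-2L}$. In case (ii), $a+b=\lambda$ always.*

*Proof.* Let $\psi$ be a positive multiple of $-\cos(8v)(\sin v/v)^6$. The Fourier transform of $(\sin v/v)^6$ is nonnegative and supported in $[-6,6]$. Hence $\widehat\psi$ is nonpositive and vanishes on $(-2,2)$. In particular $\int\psi=0$, and we scale $\psi$ so that its positive and negative parts are probability densities. Both have finite fourth moments. The identity $|v|=\frac1\pi\int(1-\cos\xi v)\xi^{-2}d\xi$ gives

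$$\int|v|\psi(v)\,dv=-\frac1\pi\int\widehat\psi(\xi)\xi^{-2}\,d\xi>0.\tag{1}$$

In the two cases respectively, let

$$u(v)=\sqrt\lambda\,\big(1+\tfrac{\eta v}2,\ 1\big),\qquad u(v)=\sqrt\lambda\,\big(\cos(\tfrac\pi4+\tfrac{\eta v}2),\ \sin(\tfrac\pi4+\tfrac{\eta v}2)\big).$$

Set $(a,b)=(u_1^2,u_2^2)$. Obtain $\mu_1$ by drawing $v$ from the positive part of $\psi$, and $\mu_0$ from the negative part. In both cases

$$\big||a-b|-\lambda\eta|v|\big|\le\lambda\eta^2v^2,\qquad a+b\le\lambda(3+\eta^2v^2).$$

For small $\eta_0$, these inequalities and (1) give the three moment bounds.

The functions $w_{N,M}(v)=e^{-a-b}a^Nb^M/(N!M!)$ are entire in $v$. On the strip $|\operatorname{Im}v|\le2L$, the quantity $|\operatorname{Im}u|^2$ is at most $\lambda\eta^2L^2=L$ in case (i), and at most $\lambda\sinh^2(\eta L)=L$ in case (ii). So on this strip

$$\sum_{N,M}|w_{N,M}(v)|=e^{|a|-\operatorname{Re}a+|b|-\operatorname{Re}b}=e^{2|\operatorname{Im}u|^2}\le e^{2L}.$$

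In $\int w_{N,M}\psi$, split the cosine into the exponentials $e^{\pm8\mathrm iv}$ and move their contours to $\operatorname{Im}v=\pm2L$. The factor $v^{-6}$ justifies the shifts. On the new contours,

$$|e^{\pm8\mathrm iv}(\sin v/v)^6|\le e^{-4L}|v|^{-6}.$$

Therefore $\sum_{N,M}|\int w_{N,M}\psi|\le Ce^{-2L}$. $\square$

**Theorem 1.** *For all $n,d\ge1$ and $k\ge2$,*

$$R\asymp\min\Big\{1,\sqrt{\frac dn}+\frac zL\Big\},\qquad R_{\rm kn}\asymp\min\Big\{1,\sqrt{\frac dn}+\frac{\ln(1+z)}L\Big\}.$$

*The lower bound on $R_{\rm kn}$ holds for uniform labels.*

*Proof.* If $L$ is bounded by a constant, then $k\le Cd$ and Lemmas 1 and 2 prove the theorem. Assume from now on that $L$ is large.

*Upper bounds.* Halving the sample size changes the claimed rates only by constants, so we may use Lemma 3. With $B=Ce^{L/8}$ and $k/d\ge e^L/L$ we have

$$B\sqrt{d/n}\le Cze^{-3L/8}.\tag{2}$$

For unknown frequencies use Lemma 4 for every label. By the Cauchy–Schwarz inequality, $n^{-1}\sum_i\epsilon_i\le C(z/L+z^2/L^2)$. With (2) this proves the bound on $R$, which is trivial when $z>L$.

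For known frequencies use Lemma 5 when $0<\lambda_i\le L$, Lemma 4 when $\lambda_i>L$, and the zero score when $\lambda_i=0$. In each case

$$\epsilon_i\le Cf(\lambda_i)/L,\qquad f(\lambda)=\lambda\ln(1+\sqrt{L/\lambda}),\quad f(0)=0.$$

The function $f$ is concave, being a perspective of the concave function $s\mapsto\ln(1+\sqrt s)$. Hence $\sum_if(\lambda_i)\le kf(n/k)=n\ln(1+z)$. If $z>e^{L/4}$ the claimed bound is trivial. Otherwise $ze^{-L/4}\le2\ln(1+z)$, so (2) is at most $C\ln(1+z)/L$.

*Lower bounds.* Put $\lambda=100n/k$. Use case (i) of Lemma 6 for $R$ and case (ii) for $R_{\rm kn}$. Then $\eta\asymp z/L$ and $\eta\asymp\ln(1+z)/L$ respectively. In view of Lemma 1 it suffices to prove regret at least $c\min\{1,\eta\}$. We may assume $\eta\le\eta_0$, since otherwise we can increase $n$ until $\eta\in[\eta_0/2,\eta_0]$.

Let $r=\lfloor k/(8d)\rfloor$. Form $d$ blocks, each consisting of two groups of $r$ pairs of labels. At least $k/2$ labels remain unused. The feature vector records the group of the label, if any, a bit $s$, and an independent fair bit $s'$.

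Each pair has parameters $(a,b)$. Its first label has mass $a/2$ on $s=1$ and $b/2$ on $s=0$. Its second label has these masses reversed. Each unused label has mass $\lambda/4$ on each value of $s$. Divide by the total mass $\Lambda\ge25n$ to obtain $\mathcal P$. In case (ii) the labels are uniform.

For $\sigma\in\{0,1\}^d$, let $h_\sigma$ output $s$ on group $\sigma_j$ of each block $j$, and $s'$ elsewhere. Every $h_\sigma$ has $p=1/2$. If $T_{j,l}$ is the sum of $|a-b|$ over the pairs in group $l$ of block $j$, then

$$\Omega(h_\sigma)=\Lambda^{-1}\sum_jT_{j,\sigma_j}.$$

Draw $\sigma^*$ uniformly. Draw the parameters independently, from $\mu_1$ in group $\sigma_j^*$ of block $j$ and from $\mu_0$ in the other group. Run the rule on the first $n$ examples of a sample of size $\mathrm{Poi}(\Lambda)$, with a fixed output if there are too few. Call the output $h_{\hat\sigma}$.

The sample can be generated from one observation of $\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)$ per pair, together with randomness independent of the parameters. Flipping $\sigma_j^*$ therefore changes its law by at most $Cre^{-2L}\le Ce^{-L}$ in total variation. Thus $\Pr(\hat\sigma_j\ne\sigma_j^*)\ge0.45$. Since $r$ is large, Chebyshev's inequality gives

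$$T_{j,\sigma_j^*}-T_{j,1-\sigma_j^*}\ge cr\lambda\eta$$

with probability at least $0.95$.

Both events hold in a given block with probability at least $0.4$. They therefore hold in at least $d/5$ blocks with probability at least $1/4$. By Markov's and Chebyshev's inequalities, each of the events $\Lambda\le Ck\lambda$ and $\mathrm{Poi}(\Lambda)\ge n$ has probability at least $0.95$. So with probability at least $0.15$, the rule receives its $n$ examples and loses at least $cdr\lambda\eta/(k\lambda)\ge c\eta$. $\square$

For $\epsilon$ below a universal constant, regret $\epsilon$ therefore takes $\Theta((d+k/L)/\epsilon^2)$ examples. With known frequencies, fixed small $\epsilon$ and $k/d\to\infty$, it takes $k(d/k)^{\Theta(\epsilon)}$.

## 5 Fewer examples than labels

We now determine the exact value that can be guaranteed when most labels are never observed.

### 5.1 Known frequencies

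For a distribution $\mu$ on $[0,1]$ with mean $p$, let $W(\mu)=2\int|P-p|\,d\mu(P)$. This functional is weakly continuous. We have $\Omega(h)=W(\mu_h)$, where $\mu_h$ is the law of $P_y$.

**Definition 2.** *For $m\ge1$ and $\omega\in[0,1]$, let $\Gamma_m(\omega)$ be the minimum of $W(\nu)$ over all pairs $\mu,\nu$ that have the same first $m$ moments and satisfy $W(\mu)\ge\omega$. Put*

$$\rho_m=\sup_{\omega}\big(\omega-\Gamma_m(\omega)\big),\qquad n_m=k^{1-1/m}d^{1/m}.$$

The minimum exists by weak compactness.

**Theorem 2.** *Fix $m\ge1$, and suppose $n/n_m\to\infty$ and $n/n_{m+1}\to0$.*

*(a) One rule, given the frequencies, has the following property for every $\omega\in[0,1]$. If $\Omega^*\ge\omega-o(1)$, then $\mathbb E\Omega(\hat h)\ge\Gamma_m(\omega)-o(1)$.*

*(b) If also $d\to\infty$, then for every $\omega\in[0,1]$ there are classes on which every rule has $\mathbb E\Omega(\hat h)\le\Gamma_m(\omega)+o(1)$ for some distributions with uniform labels and $\Omega^*\ge\omega-o(1)$.*

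*Consequently $R_{\rm kn}\to\rho_m$ when $d\to\infty$.*

*Proof.* The assumptions imply $k/d\to\infty$ and $n/k\to0$.

(a) Fix $\eta\in(0,1/2]$. Give label $i$ a total of $\lfloor k\pi_i/\eta\rfloor$ cells. Assign an example of that label to each of its cells with probability $\eta/(k\pi_i)$, and discard it otherwise. Every cell has probability $\eta/k$, and the discarded probability is at most $\eta$. Hence there are $k'\ge k$ cells. The law $\mu_h'$ of $P_i$ at a uniformly random cell is within total variation distance $\eta$ of $\mu_h$.

Use $\mathrm{Poi}(n/2)$ of the examples, which is possible with probability $1-o(1)$. The cells are then independent. Call a cell *full* if it has at least $m$ examples. This has probability $q\sim(n\eta/2k)^m/m!$, so

$$k'q/d\ge c_{m,\eta}(n/n_m)^m\longrightarrow\infty.$$

For $1\le l\le m$, count the full cells whose first $l$ examples are all sent right by $h$, and divide by $k'q$. This estimates the $l$-th moment of $\mu_h'$ without bias. By the Chernoff bound, its error exceeds $\eta$ with probability at most $2e^{-\eta^2k'q/3}$. Hence, with probability $1-o(1)$, all these estimates (at most $m2^d$ of them) are within $2\eta$ of the corresponding moments of $\mu_h$.

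Let $\ell(h)$ be the least $W(\nu)$ among distributions whose first $m$ moments are within $2\eta$ of the estimates for $h$. Set $\ell(h)=0$ if there is no such distribution. Return a maximizer $\hat h$ of $\ell$. On the event above, for an optimal $h^*$,

$$\Omega(\hat h)\ge\ell(\hat h)\ge\ell(h^*)=W(\nu),$$

where the first $m$ moments of $\nu$ and $\mu_{h^*}$ differ by at most $4\eta$. Let $\eta\to0$ slowly enough that the failure probability still vanishes. Every weak limit of such pairs $(\mu_{h^*},\nu)$ is feasible in Definition 2. This proves (a).

(b) Let $\mu,\nu$ attain $\Gamma_m(\omega)$, and let $p$ be their common mean. Fix an integer $J\ge2$. Divide the labels as equally as possible into $d'=\lfloor d/\log_2J\rfloor$ blocks. Let $x=(j,s_1,\dots,s_J)$, where $j$ is the block of the label and the $s_l$ are bits. The class consists of

$$h_\sigma(x)=s_{\sigma_j},\qquad\sigma\in\{1,\dots,J\}^{d'}.\tag{3}$$

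Draw $\sigma^*$ uniformly. For each label $i$ in block $j$, independently draw $P_{i,l}$ from $\mu$ if $l=\sigma_j^*$ and from $\nu$ otherwise. Labels are uniform. Given label $i$, the bits are independent with means $P_{i,l}$.

Let $\alpha(\sigma)$ be the fraction of labels lying in blocks with $\sigma_j=\sigma_j^*$. For each block and each $l$, the sums of $P_{i,l}$ and of $|P_{i,l}-p|$ deviate from their means given $\sigma^*$ by at most $C\sqrt{k/d'}$ in expectation. Adding all these deviations gives

$$\mathbb E\max_\sigma\big|\Omega(h_\sigma)-\alpha(\sigma)W(\mu)-(1-\alpha(\sigma))W(\nu)\big|\le CJ\sqrt{d'/k}=o(1).\tag{4}$$

Condition on the observed labels, which are independent of $\sigma^*$. If a label occurs at most $m$ times, the law of its bits involves only the first $m$ moments of $\mu$ and $\nu$, and so does not depend on $\sigma^*$. The expected number of labels occurring more often is at most

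$$k(n/k)^{m+1}=d(n/n_{m+1})^{m+1}=o(d').$$

In a block without such a label, any rule guesses $\sigma_j^*$ with probability $1/J$. Hence $\mathbb E\alpha(\hat\sigma)\le1/J+o(1)$.

By (4), the average value of the returned split is at most $\Gamma_m(\omega)+1/J+o(1)$, while $\Omega^*\ge\omega-o(1)$ with probability $1-o(1)$. Some realization of the parameters therefore satisfies both bounds. Letting $J\to\infty$ slowly proves (b).

Part (b) gives $\liminf R_{\rm kn}\ge\rho_m$. Applying (a) along subsequences on which $\Omega^*$ converges gives $\limsup R_{\rm kn}\le\rho_m$. $\square$

To evaluate these limits, let $E_m(t)$ be the best uniform error in approximating $|x-t|$ on $[-1,1]$ by a polynomial of degree at most $m$. Bernstein (1914, 1938) proved that $mE_m(t)\to\beta\sqrt{1-t^2}$ for each $t\in(-1,1)$, where $\beta=0.2801\ldots$ is Bernstein's constant.

**Lemma 7.** *We have $\Gamma_1(\omega)=0$ and $\Gamma_2(\omega)=\Gamma_3(\omega)=\omega^2$. Thus $\rho_1=1$ and $\rho_2=\rho_3=1/4$. Moreover $m\rho_m\to2\beta$.*

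*Proof.* For $m=1$ take $\nu$ to be a point mass. For any $\nu$ with mean $p$,

$$\operatorname{Var}(\nu)\le(1-p)\mathbb E(P-p)_++p\,\mathbb E(p-P)_+=W(\nu)/4.$$

If $\mu$ has the same variance, then $W(\mu)^2\le4\operatorname{Var}(\mu)\le W(\nu)$. For equality, let $\mu$ be uniform on $(1\pm\omega)/2$, and let $\nu$ put mass $\omega^2/2$ at each of $0$ and $1$ and the rest at $1/2$. These distributions share three moments.

For the last claim, note that $\rho_m$ is the largest value of $W(\mu)-W(\nu)$ over pairs sharing $m$ moments. With $X=2P-1$ we have $W=\mathbb E|X-\mathbb EX|$. This gives $\rho_m\le2\sup_{|t|\le1}E_m(t)$.

By Hahn–Banach duality, there are two distributions on $[-1,1]$ that share $m$ moments and whose values of $\mathbb E|X|$ differ by $2E_m(0)$. Symmetrizing them makes both means zero, so $\rho_m\ge2E_m(0)$.

Finally, if $|t-t'|\le\delta$, translation and rescaling give $E_m(t)\le(1+\delta)E_m(t'/(1+\delta))$. Bernstein's theorem on a finite grid of values $t'$ yields $\limsup_m m\sup_tE_m(t)\le(1+\delta)\beta$. Let $\delta\to0$. $\square$

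The limiting regret is thus a step function of the exponent of the sample size. Suppose $d\to\infty$, $d=k^{o(1)}$ and $n=k^{\theta}$, where $0<\theta<1$ and $1/(1-\theta)$ is not an integer. Then the limit is $\rho_{\lfloor1/(1-\theta)\rfloor}$, which is asymptotic to $2\beta(1-\theta)$ as $\theta\to1$.

### 5.2 Unknown frequencies

Without the frequencies all of these steps disappear. A small amount of probability, placed on more frequent labels, can imitate the collisions of a pure split.

**Lemma 8.** *For every sufficiently small $\delta>0$ there are distributions $\nu_0,\nu_1$ on $[0,\infty)$ with finite second moments $V_0,V_1$, where $V_1>0$ and $V_0\le C\delta^2V_1$, such that for all $L\ge1$,*

$$\sum_{N\ge2}\Big|\int w_N\,d(\nu_1-\nu_0)\Big|\le Ce^{-(\pi-2)L},\qquad w_N(v)=e^{-v^2/L}\frac{(v^2/L)^N}{N!}.$$

*Proof.* Let $\psi$ be the signed measure with

$$\psi(\{\delta\})=\frac{\pi}{2\delta^3\sin\pi\delta},\qquad\psi(\{j\})=\frac{(-1)^j}{j^2(j^2-\delta^2)}\quad(j=1,2,\dots).$$

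For $N\ge2$, the function

$$\frac{\pi w_N(v)}{v^2(v^2-\delta^2)\sin\pi v}$$

is regular at zero, and its residues sum to $2\int w_N\,d\psi$. Integrate it around rectangles with horizontal sides $\operatorname{Im}v=\pm L$ and vertical sides at half-integers tending to $\pm\infty$. In this strip $\sum_N|w_N(v)|\le e^{2L}$. The vertical contributions vanish, and on the horizontal sides $|\sin\pi v|\ge\sinh\pi L$. Hence $\sum_{N\ge2}|\int w_N\,d\psi|\le Ce^{-(\pi-2)L}$.

For small $\delta$, the mass of the positive part of $\psi$ exceeds both one and the mass of the negative part. Divide both parts by it. The positive part becomes $\nu_1$. The negative part, completed by an atom at zero, becomes $\nu_0$. This atom contributes nothing to the integrals of $w_N$.

Before division, the integral of $v^2$ is finite and at least $1/(2\delta^2)$ on the positive part, and at most $C$ on the negative part. $\square$

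**Theorem 3.** *If $d\to\infty$, $k/d\to\infty$ and $n=o(k/L)$, then $R\to1$. That is, every rule can be held to expected value $o(1)$ on instances with $\Omega^*=1-o(1)$.*

*Proof.* Fix a large $J$ and apply Lemma 8 with $\delta=1/J$. Use the blocks, the class (3), the uniform vector $\sigma^*$ and the notation $\alpha(\sigma)$ from the proof of Theorem 2.

Each label in block $j$ independently draws a uniform type $l\in\{1,\dots,J\}$ and a uniform side in $\{0,1\}$. It then draws $v$ from $\nu_1$ if $l=\sigma_j^*$ and from $\nu_0$ otherwise, and receives mass $v^2/L$. On its examples, $s_l$ equals its side and the other bits are independent fair coins. Normalize by the total mass $\Lambda$, choosing $\mathcal P$ arbitrarily on the negligible event $\Lambda=0$.

The distributions $\nu_0,\nu_1$ are fixed and the block sizes tend to infinity. Apply the $L^1$ law of large numbers to the sum of $v^2$ for each block, type and side. The expected total deviation is $o(k)$. Hence, with probability $1-o(1)$,

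$$\Lambda=(1+o(1))\frac{k\,(V_1+(J-1)V_0)}{JL},$$

and, simultaneously for all $\sigma$, we have $p(h_\sigma)=1/2+o(1)$ and

$$\Omega(h_\sigma)=\frac{\alpha(\sigma)V_1+(1-\alpha(\sigma))V_0}{V_1+(J-1)V_0}+o(1).\tag{5}$$

In particular $\Omega^*\ge1-C/J-o(1)$. Also $\Lambda/n\to\infty$, so with probability $1-o(1)$ we can run the rule using a sample of size $\mathrm{Poi}(\Lambda)$.

In that sample, the data of different labels are independent given $\sigma^*$. The probability that a label in block $j$ produces a specified list of $N$ bit vectors is

$$\frac1J\sum_{l=1}^JQ_{l,N}(\text{list})\int w_N\,d\nu_{\mathbf 1\{l=\sigma_j^*\}},$$

where $Q_{l,N}$ is the law of the list for type $l$, averaged over the side. For $N\le1$ this law does not depend on $l$, so the displayed probability does not depend on $\sigma_j^*$. Lemma 8 controls the terms with $N\ge2$.

A block has at most $C_Je^L$ labels. Changing $\sigma_j^*$ therefore changes the law of the whole sample by at most $C_Je^{-(\pi-3)L}=o(1)$ in total variation. It follows that $\mathbb E\alpha(\hat\sigma)\le1/J+o(1)$, and (5) gives $\mathbb E\Omega(\hat h)\le C/J+o(1)$. Thus $\liminf R\ge1-C/J$ for every large $J$. $\square$

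## 6 Algorithm

The rule that attains both rates of Theorem 1 is summarized below. It uses the same kind of per-label counts as the empirical objective and changes how they are scored.

**Algorithm 1** Split selection (class $\mathcal H$, $2n$ examples, optional frequencies)

```
if L < 8, return a maximizer of the empirical objective
foreach h in H do
    t = fraction of the first n examples that h sends right
    F(h) = 0
    foreach label i (omitting those known to have frequency 0) do
        N, M = numbers of the last n examples with label i sent right, left
        if frequencies are given and n*pi_i <= L
            g = score of Lemma 5 with parameters (n*pi_i, t)
        else
            g = score of Lemma 4 with parameter t
        F(h) += 2 g(N, M) / n
return a maximizer of F
```

For an infinite class of VC dimension $V\ge1$, under the usual measurability conditions, first use $n$ further examples to keep one hypothesis for each way of splitting them. At most $(n+1)^V$ hypotheses remain. By uniform convergence, the largest disagreement probability between a hypothesis and its representative has mean at most $C\sqrt{V/n}$. Since $|\Omega(h)-\Omega(h')|\le4\Pr(h\ne h')$, the upper bounds of Theorem 1 hold with $d=\lceil V\log_2(n+1)\rceil$.

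These results are statistical, and they concern rules that return a member of $\mathcal H$. Algorithm 1 enumerates the class. We have not shown that an online gradient method can attain the same rates.
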